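\documentclass[letterpaper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Convergence under Non-Instantaneous Reciprocity:\\ A Short Proof of the Martin--Hendrickx Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin and Hendrickx proved that a continuous-time consensus system converges if its weights, integrated over successive time intervals, are uniformly cut-balanced and uniformly bounded, and that agents linked by persistent interactions then share the same limit. We give a short proof of their theorem in its full generality. The trajectory is the mean of a voter model, and a comparison of two elementary probabilities shows that this voter model changes state only finitely many times. No estimate on transition matrices and no earlier consensus theorem is needed.
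\end{abstract}

\section{Introduction}

Let $n$ agents hold real values governed by
\begin{equation}\label{eq:ode}
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\,\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
with nonnegative, locally integrable weights $a_{ij}$. Martin and Hendrickx \cite{MH} showed that $x$ converges whenever time can be divided into intervals with two properties. On each interval, every group of agents exerts at least a fixed fraction of the total influence that it receives. Moreover, the total influence per interval is uniformly bounded.

We prove this by replacing averaging with copying. Give each agent an opinion $0$ or $1$, and let agent $i$ copy the opinion of agent $j$ at rate $a_{ij}(t)$. The expected opinions then obey \eqref{eq:ode}. If some opinion changes during an interval, the two properties guarantee a fixed positive chance that the number of ones goes up. Since this number cannot exceed $n$, the opinions eventually freeze, and so their expectations converge.

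After a review of earlier work, Section~\ref{sec:results} states the theorem. Section~\ref{sec:example} shows the mechanism on two agents, Section~\ref{sec:proofs} gives the proofs, and Section~\ref{sec:conclusion} concludes.

\subsection*{State of the art}

Hendrickx and Tsitsiklis \cite{HT} established convergence when reciprocity holds at every instant, a condition they called cut-balance. They sort the values and show that certain geometrically weighted sums of the sorted values are monotone. In discrete time, cut-balanced systems with self-weights bounded away from zero are covered by results of Touri and Nedi\'c \cite{TN}, Bolouki and Malham\'e \cite{BM}, and Touri and Langbort \cite{TL}. These rely on absolute probability sequences or, again, on sorted sums.

The copying process is the voter model of Clifford and Sudbury \cite{CS} and Holley and Liggett \cite{HL}. Its construction from Poisson clocks, and the fact that its mean follows a linear averaging equation, are classical \cite{Liggett}. Two earlier works are closest to ours in method. Stenflo \cite{Stenflo} used random maps to give a simple proof of a basic convergence theorem for products of stochastic matrices. Parasnis, Verma, Franceschetti and Touri \cite{PVFT} studied the random copying version of time-varying averaging in discrete time, and showed that ergodicity is equivalent to almost sure agreement in finite time.

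\subsection*{Non-instantaneous reciprocity}

When influence is returned only after a delay, the sorted sums of \cite{HT} need not be monotone. The proof in \cite{MH} gets around this in four steps. It samples the system at the ends of the intervals. It bounds the cut sums of the resulting transition matrices from above and below by Gronwall's inequality. It invokes the discrete-time theorem of \cite{TL}, whose own proof passes through a stronger balance property and sorted sums. Finally, it transfers the conclusion back to continuous time and to the original graph.

Later work treats discrete-time systems balanced over windows of fixed length \cite{Xia}, and communication delays under a more restrictive, pairwise form of reciprocity \cite{PC}. We know of no proof of the theorem of \cite{MH} that avoids both the transition matrix estimates and the discrete-time theory.

\subsection*{Contributions}

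Theorem~\ref{th:main} below is Theorem~1 of \cite{MH}, with the same assumptions and conclusions. Our contribution is its proof, which replaces all four steps by one observation, Lemma~\ref{lem:freeze}: under these assumptions, the voter model freezes. We have not found this argument in the literature. Apart from uniqueness for linear differential equations, it uses only basic probability. It also bounds the length of trajectories (Proposition~\ref{prop:length}) and reproves the discrete-time result quoted in \cite{MH} (Remark~\ref{rem:discrete}).

Besides the voter representation, we borrow the use of $0$--$1$ initial states from \cite{MH}. Our potential function is a counterpart of the geometric weights of \cite{HT}, and the short argument for reversing paths is essentially Lemma~1 of \cite{HT}.

\section{Problem Statement and Main Results}\label{sec:results}

Write $\NN=\{1,\dots,n\}$. The weights $a_{ij}:[0,\infty)\to[0,\infty)$ are measurable and integrable on bounded intervals. A \emph{trajectory} is a solution of
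\begin{equation}\label{eq:sys}
x_i(t)=x_i(0)+\int_0^t\sum_{j\in\NN}a_{ij}(s)\bigl(x_j(s)-x_i(s)\bigr)\,ds
\end{equation}
for all $i\in\NN$ and $t\ge0$. Each initial state determines exactly one trajectory \cite[Appendix~C]{Sontag}, which therefore depends linearly on that state.

Let $0\le t_0<t_1<\cdots$ be times tending to infinity, and set
\[
I_p=(t_p,t_{p+1}],\qquad A_{ij}(p)=\int_{I_p}a_{ij}(t)\,dt .
\]
For $S\subseteq\NN$, the influence that $S$ exerts on the other agents during $I_p$, and the influence that it receives from them, are respectively
\[
u_p(S)=\sum_{i\notin S,\,j\in S}A_{ij}(p),\qquad
d_p(S)=\sum_{i\in S,\,j\notin S}A_{ij}(p).
\]
The two assumptions of \cite{MH} concern the same sequence $(t_p)$.

\begin{assumption}[Integral reciprocity]\label{as:recip}
For some $K\ge1$, we have $d_p(S)\le K\,u_p(S)$ for all $p$ and all $S\subseteq\NN$.
\end{assumption}

Both sides vanish when $S=\emptyset$ or $S=\NN$, so including these two sets is no restriction.

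\begin{assumption}[Bounded integral weights]\label{as:bound}
For some $M$, we have $A_{ij}(p)\le M$ for all $i$, $j$ and $p$.
\end{assumption}

The \emph{persistent graph} $G$ has node set $\NN$, and has an edge from $j$ to $i$ when $\int_0^\infty a_{ij}(t)\,dt=\infty$.

\begin{theorem}[Martin and Hendrickx]\label{th:main}
Under Assumptions~\ref{as:recip} and~\ref{as:bound}, every trajectory of \eqref{eq:sys} has a limit $x^*=\lim_{t\to\infty}x(t)$. If $G$ contains a directed path from $i$ to $j$, then it also contains one from $j$ to $i$, and $x_i^*=x_j^*$.
\end{theorem}

The proof involves a single constant,
\begin{equation}\label{eq:q}
q=2(K+1)\,e^{n^2M}.
\end{equation}
The same constant controls the distance that the agents travel.

\begin{proposition}\label{prop:length}
Under Assumptions~\ref{as:recip} and~\ref{as:bound}, every trajectory satisfies
\[
\sum_{i,j}\int_{t_0}^\infty a_{ij}\,|x_j-x_i|\,dt\le(1+n^2M)\,q^n\Delta,
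\]
where $\Delta=\max_i x_i(t_0)-\min_i x_i(t_0)$. In particular, $x$ has finite length.
\end{proposition}

Under instantaneous cut-balance, these integrals were shown to be finite in \cite[Theorem~1(b)]{HT}. Proposition~\ref{prop:length} is not needed for Theorem~\ref{th:main}.

\section{Example}\label{sec:example}

Two agents take turns listening to each other: $a_{12}=\rho>0$ on $[2p,2p+1)$, $a_{21}=\rho$ on $[2p+1,2p+2)$, and the weights vanish otherwise. The assumptions hold with $t_p=2p$, $K=1$ and $M=\rho$.

Start the copying process from the opinions $(1,0)$. Some opinion changes during the first interval with probability $1-e^{-2\rho}$. The number of ones increases only if agent~1 does not copy and agent~2 then does, which has probability $e^{-\rho}(1-e^{-\rho})$. Given that something changes, an increase thus has probability
\[
\frac{1}{1+e^{\rho}} .
\]
This stays away from zero as $\rho\to0$, which is why the proof needs no lower bound on the weights. It tends to zero as $\rho\to\infty$, which is where Assumption~\ref{as:bound} enters. A three-agent example in \cite[Section~III-B]{MH} shows that this assumption cannot be dropped.

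\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

We take $t_0=0$, since restarting the system at $t_0$ alters neither its limits nor $G$. We take $a_{ii}=0$, since these weights play no role. By linearity, it suffices to treat $x(0)\in\{0,1\}^n$.

Attach to each ordered pair $(i,j)$ a \emph{clock} $\Pi_{ij}$, that is, a Poisson process of intensity $a_{ij}$, the clocks being independent. We use the following standard facts \cite{LP}. The number of rings of $\Pi_{ij}$ in an interval $I$ is a Poisson variable of mean $\int_I a_{ij}$, and rings in disjoint intervals are independent. Almost surely, every bounded interval contains finitely many rings, no two rings are simultaneous, and $\Pi_{ij}$ rings infinitely often if $\int_0^\infty a_{ij}=\infty$.

Define $\xi(t)\in\{0,1\}^n$ by $\xi(0)=x(0)$ and the rule
\begin{center}
\emph{when $\Pi_{ij}$ rings, $\xi_i$ takes the current value of $\xi_j$.}
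\end{center}
Nothing else changes, and we take $\xi$ right-continuous. Since $\xi(t)$ is determined by the rings up to time $t$, it is independent of all later rings. The first lemma is classical, and we prove it for completeness.

\begin{lemma}\label{lem:mean}
For all $t\ge0$, we have $x(t)=\E\,\xi(t)$.
\end{lemma}

\begin{IEEEproof}
By construction,
\[
\xi_i(t)=x_i(0)+\sum_j\int_{(0,t]}(\xi_j-\xi_i)(s^-)\,d\Pi_{ij}(s).
\]
For $s>0$, let $s_k$ be the largest multiple of $1/k$ strictly below $s$. On each cell $(l/k,(l+1)/k]$, the variable $\xi(s_k)=\xi(l/k)$ is independent of the rings in that cell. Hence
\[
\E\int_{(0,t]}(\xi_j-\xi_i)(s_k)\,d\Pi_{ij}(s)
=\int_0^t a_{ij}(s)\,\E(\xi_j-\xi_i)(s_k)\,ds .
\]
As $k\to\infty$, dominated convergence replaces $s_k$ by $s^-$ on both sides. For each fixed $s$, we have $\xi(s^-)=\xi(s)$ almost surely. So $\E\,\xi$ solves \eqref{eq:sys}, and it equals $x$ by uniqueness.
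\end{IEEEproof}

\begin{lemma}\label{lem:freeze}
Under Assumptions~\ref{as:recip} and~\ref{as:bound}, almost surely $\xi$ changes only finitely many times.
\end{lemma}

\begin{IEEEproof}
Let $S_p=\{i:\xi_i(t_p)=1\}$, and abbreviate $u_p=u_p(S_p)$ and $d_p=d_p(S_p)$. Consider two events:
\begin{itemize}
\item $C_p$: the state $\xi$ changes at least once during $I_p$;
\item $U_p$: exactly one ring occurs during $I_p$, and it belongs to a clock $\Pi_{ij}$ with $i\notin S_p$ and $j\in S_p$.
\end{itemize}
The first change during $I_p$ requires a ring of a clock $\Pi_{ij}$ with exactly one of $i,j$ in $S_p$. Given $S_p$, the expected number of such rings is $u_p+d_p$. By Assumption~\ref{as:recip},
\begin{equation}\label{eq:change}
\Prob(C_p\mid S_p)\le u_p+d_p\le(K+1)\,u_p .
\end{equation}
The probability that $\Pi_{ij}$ rings once during $I_p$ while all other clocks stay silent is $A_{ij}(p)\exp\bigl(-\sum_{k,l}A_{kl}(p)\bigr)$. Summing over $i\notin S_p$ and $j\in S_p$, and using Assumption~\ref{as:bound},
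\begin{equation}\label{eq:up}
\Prob(U_p\mid S_p)\ge e^{-n^2M}\,u_p .
\end{equation}

Now let $V_p=q^{|S_p|}$, so that $1\le V_p\le q^n$. On $U_p$, which is contained in $C_p$, we have $V_{p+1}=qV_p$. Outside $C_p$ we have $V_{p+1}=V_p$, and in every case $V_{p+1}\ge0$. Therefore
\[
V_{p+1}-V_p\ge V_p\,\bigl(q\,\ind_{U_p}-\ind_{C_p}\bigr).
\]
By \eqref{eq:q}, \eqref{eq:change} and \eqref{eq:up},
\[
\E[V_{p+1}-V_p\mid S_p]\ge V_p\,(K+1)\,u_p\ge(K+1)\,u_p .
\]
Taking expectations and summing over $p$ gives
\begin{equation}\label{eq:sum}
\sum_p\Prob(C_p)\le(K+1)\sum_p\E\,u_p\le q^n .
\end{equation}
By the Borel--Cantelli lemma, almost surely only finitely many of the events $C_p$ occur. Each $I_p$ contains finitely many rings, so the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:freeze}, almost surely $\xi(t)$ is eventually equal to some random vector $\xi^*$. Lemma~\ref{lem:mean} and bounded convergence give $x(t)\to x^*=\E\,\xi^*$.

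If $G$ has an edge from $j$ to $i$, then almost surely $\Pi_{ij}$ rings after the last change of $\xi$, which forces $\xi_i^*=\xi_j^*$. Hence $x_i^*=x_j^*$, and the limit is constant along every path of $G$.

Finally, suppose that there is a path from $i$ to $j$. Let $S$ be the set of nodes reachable from $j$, including $j$. No edge leaves $S$, so $\sum_p u_p(S)<\infty$. Assumption~\ref{as:recip} gives $\sum_p d_p(S)<\infty$, so no edge enters $S$ either. The path from $i$ to $j$ must then start in $S$, which means that $i$ is reachable from $j$.
\end{IEEEproof}

\begin{remark}\label{rem:discrete}
The same argument proves the deterministic case of \cite[Theorem~1]{TL}, in the form used in \cite{MH}. Let $y(p+1)=B(p)y(p)$, where each $B(p)$ is row-stochastic with $b_{ii}(p)\ge\beta>0$, and suppose that Assumption~\ref{as:recip} holds with $b_{ij}(p)$ in place of $A_{ij}(p)$.

Start again from $\xi(0)=y(0)\in\{0,1\}^n$. At step $p$, let each agent $i$ independently pick an agent $j$ with probability $b_{ij}(p)$, and set $\xi_i(p+1)=\xi_j(p)$. Then $\E\,\xi(p)=y(p)$. Let $U_p$ be the event that one agent outside $S_p$ picks an agent in $S_p$ while all the others pick themselves. Inequality \eqref{eq:change} is unchanged, and \eqref{eq:up} holds with $\beta^{n-1}$ in place of $e^{-n^2M}$. Taking $q=2(K+1)\beta^{1-n}$, we find that $\xi$ freezes and $y$ converges. If $\sum_p b_{ij}(p)=\infty$, then $i$ picks $j$ infinitely often by the second Borel--Cantelli lemma, so $y_i^*=y_j^*$. Paths are reversed as above.
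\end{remark}

\subsection{Proof of Proposition~\ref{prop:length}}

Take $t_0=0$ again, and suppose first that $x(0)\in\{0,1\}^n$. For $t\in I_p$, Lemma~\ref{lem:mean} gives
\begin{align*}
|x_j(t)-x_i(t)|&\le\Prob\bigl(\xi_i(t)\ne\xi_j(t)\bigr)\\
&\le\Prob\bigl(\xi_i(t_p)\ne\xi_j(t_p)\bigr)+\Prob(C_p).
\end{align*}
Multiply by $a_{ij}(t)$, integrate over $I_p$, and sum over $i$ and $j$. Using \eqref{eq:change}, we obtain
\begin{align*}
\sum_{i,j}\int_{I_p}a_{ij}\,|x_j-x_i|\,dt
&\le\E[u_p+d_p]+n^2M\,\Prob(C_p)\\
&\le(1+n^2M)(K+1)\,\E\,u_p .
\end{align*}
By \eqref{eq:sum}, the sum over $p$ is at most $(1+n^2M)\,q^n$.

A general $x(0)$ is a constant vector plus a nonnegative combination of indicators of its upper level sets, with coefficients summing to $\Delta$. The bound follows by linearity and the triangle inequality. The length is finite because $|\dot x_i|\le\sum_j a_{ij}|x_j-x_i|$ almost everywhere.\hfill$\blacksquare$

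\section{Conclusion}\label{sec:conclusion}

Each assumption of the Martin--Hendrickx theorem bounds one probability in the voter model. Integral reciprocity gives \eqref{eq:change}, and boundedness gives \eqref{eq:up}. Neither bound depends on the order in which interactions take place within an interval, so delayed reciprocity is no harder to handle than instantaneous reciprocity. We have made no attempt to optimize the constant $q^n$, which counts active intervals and gives no rate of convergence in time.

\end{document}
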